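# Equalizers and the payoff guaranteed against all adapting paths in repeated games with patient players

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who commits to a strategy in a repeated game shapes the payoff landscape that an adaptive opponent climbs. In a range of prisoner's dilemmas, positively correlated zero-determinant strategies lead a memory-1 opponent to unconditional cooperation. We ask how much the committed player can guarantee, using any strategy, at the ends of all adapting paths of all finite-memory opponents. These opponents may randomize their initial memory and share action probabilities between memory states.

We determine the limit of this guarantee as the discount factor tends to 1. We treat both perfect observation and independent observation errors that have full support and identify the opponent's action. The formula covers every finite two-player game in which two minimax values of the opponent differ, and every $2\times2$ game in which the opponent's payoffs are distinct. If the order of these values excludes equalizer strategies, only the maximin payoff can be guaranteed. Otherwise, the limit is given by explicit linear programs.

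In every prisoner's dilemma and at every error rate below $1/2$, the limit equals the payoff of extreme extortion. Without errors, and above an explicit discount factor, a three-state strategy leads all these opponents to unconditional cooperation.

## Keywords

Prisoner's dilemma, repeated games, zero-determinant strategies, equalizer, adapting path, observation errors

## 1 Introduction

People and machines often deal repeatedly with a partner who adjusts its behavior by trial and error. Such a partner keeps the small changes that pay and stops when it finds no more. The repeated prisoner's dilemma (PD) is the standard setting in which to ask whether one player can direct this process toward cooperation.

Press and Dyson [1] showed that zero-determinant (ZD) strategies impose a linear relation on the two payoffs. An equalizer [2] fixes the opponent's payoff. A positively correlated ZD (pcZD) strategy, such as extortion, makes the two payoffs rise together. The existence of ZD strategies has since been studied under discounting [3], under observation errors [4, 5], and in general games [6, 7].

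Press and Dyson also conjectured that an opponent can climb to full cooperation against an extortioner. Chen and Zinger [8] proved that all adapting paths against a pcZD strategy end in unconditional cooperation when $2P<T+S<2R$. Miyagawa, Mamiya and Ichinose [9] extended this to discounted games, and proposed errors and general payoffs as the next problems. Mirani and McAvoy [10] found that pcZD strategies can fail outside this range of payoffs. All three studies give the opponent a memory-1 strategy.

A committed player seldom knows what the opponent remembers, and has no reason to use only ZD strategies. We therefore ask which payoff a single strategy can guarantee against every adapting path of every finite-memory opponent. We answer this for patient players, without errors and with independent observation errors. The only games left out are those in which two minimax values coincide, and among these we settle the generic $2\times2$ games. The answer turns on equalizers. An equalizer gives no incentive by itself, but it can remove the opponent's ability to spoil the benefit of a good action through its own later play.

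The closest ideas come from mechanism design. Our error-free strategy makes the desired action obviously dominant in the strong sense of Pycia and Troyan [11], who build on Li [12]. Zhang [13] relates such dominance to local improvement in mechanisms. Guarantees are also known against no-regret opponents [14], who maximize against past play and ignore how their actions affect the other player. Standard convergence theorems for policy gradient [15] assume a sufficiently rich policy class and sufficient exploration. We assume neither.

## 2 Model

Players $X$ and $Y$ have finite action sets $A$ and $B$, with $|B|\ge2$. Their payoffs are $u_X,u_Y:A\times B\to[0,1]$; any finite game can be rescaled to this form. We write $u_i(x,b)$ for the expected payoff when $X$ uses a mixed action $x\in\Delta(A)$. With discount factor $\delta\in(0,1)$ and $\hat\delta\equiv1-\delta$, the average payoffs are

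$$s_i=\mathbb E\Big[\hat\delta\sum_{t=0}^\infty\delta^tu_i(a_t,b_t)\Big].$$

After round $t$, player $X$ receives a signal $\omega_t$ with law $\pi(\cdot|b_t)$, and $Y$ receives a signal with law $\pi'(\cdot|a_t)$. The signals take finitely many values. Given the actions, they are independent of each other and of the past. During a game, each player knows only its own actions and signals. We consider two settings.

- **(M1) No errors.** Each signal is the other player's action.
- **(M2) Observation errors.** All $\pi(\omega|b)$ are positive, and the vectors $\pi(\cdot|b)$, $b\in B$, are linearly independent. The law $\pi'$ is arbitrary.

For the PD we keep the scale of [9]. The actions are C and D, $(R,P)=(1,0)$, $S<0$ and $T>1$. We impose no condition on $T+S$. An *error rate* $\varepsilon$ means that each player independently misreads the other's action with probability $\varepsilon$. This is (M2) when $0<\varepsilon<1/2$.

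Player $X$ commits to an arbitrary, possibly randomized, strategy $\sigma$. Player $Y$ is a *learner*, specified by:

- a finite set of memory states and an initial distribution on it;
- a rule that updates the state from $Y$'s action and signal;
- a map from the states to a finite set $K$ of *situations*.

A strategy of the learner is a vector $\boldsymbol q=(q_k)_{k\in K}\in\Delta(B)^K$. In situation $k$ it draws its action from $q_k$. Several states may share one situation. The learner adapts $\boldsymbol q$ between games, and everything else stays fixed.

The *memory-$n$ learner* has one situation for each of its histories shorter than $n$ rounds, and one for each record of the last $n$ rounds. For $n=1$ in the PD, $\boldsymbol q$ is the 5-tuple of [9]. Reactive strategies, counting strategies and finite automata are further examples.

We use three values of the one-shot game:

$$\underline v=\min_x\max_bu_Y(x,b),\qquad \overline v=\max_x\min_bu_Y(x,b),\qquad v_X=\max_x\min_bu_X(x,b).$$

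Let $\underline x$ and $\overline x$ attain the first two. Against any $\sigma$, player $Y$ obtains at least $\underline v$ by maximizing its payoff in each round, and at most $\overline v$ by minimizing it. Thus an equalizer can exist only if $\underline v\le\overline v$.

Finally, for a closed interval $I$, define

$$V(I)=\max\big(\{v_X\}\cup\{u_X(x,b):x\in\Delta(A),\ b\in B,\ u_Y(x,b)\in I\}\big).$$

For each $b$, the maximization over $x$ is a linear program.

## 3 Result

Because we study local improvement, we use continuous paths, following [8].

**Definition 1.** An *adapting path* is a continuous map $\lambda:[0,l]\to\Delta(B)^K$, $l\ge0$, such that

- (A1) $s_Y$ strictly increases along $\lambda$;
- (A2) no continuous extension of $\lambda$ to a longer interval $[0,l']$ satisfies (A1).

We call $\lambda(l)$ an *end point*. A *rest point* is a strategy at which $s_Y$ has no positive derivative in a feasible direction. Every local maximum is an end point, and every end point is a rest point. The payoff that $X$ can guarantee is

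$$G(\delta)=\sup_\sigma\ \inf_{\text{learners}}\ \inf_{\text{end points }\boldsymbol q}\ s_X.$$

**Theorem 1.** *Assume (M1) or (M2). Assume also that $\underline v\ne\overline v$, or that the game is $2\times2$ and the four payoffs of $Y$ are distinct. Then*

$$\lim_{\delta\to1}G(\delta)=\begin{cases}v_X&\text{if }\underline v>\overline v,\\ V([\underline v,1])&\text{if }\underline v\le\overline v\text{ and (M1) holds},\\ V([\underline v,\overline v])&\text{if }\underline v\le\overline v\text{ and (M2) holds}.\end{cases}\tag{1}$$

*The limit is the same if end points are replaced by local maxima or by rest points.*

Under (M2), the limit does not depend on the size of the errors. The next two theorems give more precise statements for a fixed discount factor.

**Theorem 2.** *Assume (M1) and $\hat\delta\le\delta(\overline v-\underline v)$. Fix $x^*\in\Delta(A)$ and $b^*\in B$. Put $u^*=u_Y(x^*,b^*)$ and $u'=\max_{b\ne b^*}u_Y(x^*,b)$, and suppose that*

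$$c\equiv u^*-\hat\delta u'-\delta\underline v>0.$$

*Let $\tau$ be the first round in which $Y$ does not play $b^*$. Then $X$ has a three-state strategy that plays $x^*$ through round $\tau$ and has the following properties for every learner.*

*(a) At every rest point, $\tau=\infty$ almost surely.*

*(b) Let $|B|=2$, and identify $q_k$ with the probability of $b^*$. Consider the simultaneous update $q_k\leftarrow\max(\min(q_k+\nu\,\partial s_Y/\partial q_k,1),0)$, with any $\nu>0$ and any initial strategy. After $j>|K|$ updates,*

$$\mathbb E[\delta^\tau]\le\frac{|K|}{\nu\hat\delta c\,(j-|K|)}.$$

**Theorem 3.** *Assume (M1) or (M2), and $\Gamma\equiv\underline v-\overline v>0$. Fix $\delta$. For all sufficiently large $n$ and every $\sigma$, the memory-$n$ learner has a local maximum at which $s_X\le v_X+4\sqrt{\hat\delta/\Gamma}$.*

**Corollary 1.** *Consider any PD with $S<0$ and $T>1$.*

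*(a) Without errors, if $\delta>\delta_c\equiv\max\big(\frac{T-1}T,\frac{-S}{1-S}\big)$, there is a three-state strategy against which all adapting paths of all learners end in unconditional cooperation.*

*(b) For every error rate $\varepsilon\in[0,1/2)$, we have $\lim_{\delta\to1}G(\delta)=(T-S)/(1-S)$.*

*(c) Suppose that $\sigma$ enforces $s_X-\kappa=\chi(s_Y-\kappa)$, with $\chi>0$, against all strategies of $Y$. For large $n$, the memory-$n$ learner has a local maximum with $s_X\le4(T-S)^{3/2}\hat\delta^{1/2}$.*

The range of $\delta$ in (a) is that of [9], but the restrictions on $T+S$ and on memory are gone. The value in (b) is the supremum of what error-free extortion earns from an unconditional cooperator. By (c), extortion itself does not guarantee it.

We now outline the proof. Without errors, $X$ answers the first departure from $b^*$ with an equalizer. The payoff of $Y$ then depends only on the time of that departure, and postponing it always pays.

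With errors, $X$ cannot identify that time, and exact equalizers may not exist. Instead, $X$ flattens the landscape up to an exponentially small remainder and adds secret tests whose rewards exceed the remainder.

For the upper bounds, we construct local maxima against an arbitrary $\sigma$. A learner can be attached to an action because it would respond badly to its own deviation. If it shares that probability with other memory states, it keeps using the action in those states too.

## 4 Proof

### 4.1 Derivatives of the payoff

Fix $\sigma$ and a learner. If we allow a different strategy vector in each round, the expected payoff of round $r$ is affine in each of the first $r+1$ vectors and lies in $[0,1]$. Its derivative at $\boldsymbol q$ in a direction $\boldsymbol q'-\boldsymbol q$ is therefore at most $r+1$ in absolute value. Hence the discounted series can be differentiated term by term, and $s_Y$ is continuously differentiable.

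Let $\boldsymbol q^{[t]}$ use $\boldsymbol q'$ in round $t$ and $\boldsymbol q$ in all other rounds. The chain rule gives

$$\nabla s_Y(\boldsymbol q)\cdot(\boldsymbol q'-\boldsymbol q)=\sum_{t\ge0}\big(s_Y(\boldsymbol q^{[t]})-s_Y(\boldsymbol q)\big).\tag{2}$$

The $t$th term is at most $\delta^t$ in absolute value. When $\boldsymbol q'$ plays $b^*$ in every situation, we denote (2) by $D(\boldsymbol q)$. At a rest point, $D(\boldsymbol q)\le0$.

We also need a criterion for local maxima.

**Lemma 1.** *Let $\boldsymbol q^\circ$ be pure on a set $K_0\subseteq K$, and let $\mathcal F$ be the set of strategies that agree with it on $K_0$. Suppose that $\boldsymbol q^\circ$ maximizes $s_Y$ on $\mathcal F$. Suppose also that, for each $k\in K_0$, shifting probability to any other action has a negative derivative at $\boldsymbol q^\circ$. Then $\boldsymbol q^\circ$ is a local maximum.*

Indeed, these derivatives remain negative near $\boldsymbol q^\circ$. Resetting the $K_0$ coordinates of a nearby strategy therefore does not decrease $s_Y$, and it gives a point of $\mathcal F$.

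### 4.2 The three-state strategy

The states are *initial*, *low* and *high*. Put $\phi=\hat\delta/(\delta(\overline v-\underline v))\le1$.

| State | Action of $X$ | Transition after $Y$ plays $b$ |
|---|---|---|
| initial | $x^*$ | Stay if $b=b^*$. Otherwise go to high with probability $\phi(u'-u_Y(x^*,b))$, and else to low. |
| low | $\underline x$ | Go to high with probability $\phi(\underline v-u_Y(\underline x,b))$, and else stay. |
| high | $\overline x$ | Go to low with probability $\phi(u_Y(\overline x,b)-\overline v)$, and else stay. |

The last two states form a known equalizer [7, 16, 17]. To check this, assign them the values $\underline v$ and $\overline v$. For every $b$, the value of the current state equals $\hat\delta$ times the current payoff plus $\delta$ times the expected next value. By iteration, these values are $Y$'s continuation payoffs under any strategy.

In the same way, $Y$'s continuation payoff from round $\tau$ is $\hat\delta u'+\delta\underline v=u^*-c$, whichever action it takes there. Each earlier round pays $u^*$ in expectation. Thus every strategy of $Y$ earns

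$$s_Y=u^*-c\,\mathbb E[\delta^\tau].\tag{3}$$

Run $\boldsymbol q$ and $\boldsymbol q^{[t]}$ with the same randomness, replacing the action of round $t$ by $b^*$ in the latter. If $\tau\ne t$, the replacement leaves $\tau$ unchanged. If $\tau=t$, it raises $\tau$ to at least $t+1$. Equations (2) and (3) give

$$D(\boldsymbol q)\ge c\sum_t\Pr(\tau=t)(\delta^t-\delta^{t+1})=c\hat\delta\,\mathbb E[\delta^\tau].\tag{4}$$

This proves Theorem 2(a).

Now let $|B|=2$, and put $z_k=1-q_k$. Making the replacement only in situation $k$ shows that $\partial s_Y/\partial q_k\ge0$ when $z_k>0$. By continuity this holds everywhere. Along the updates, therefore, neither the $z_k$ nor $\mathbb E[\delta^\tau]$ can increase.

In at most $|K|$ updates does a positive $z_k$ become zero. In every other update, $\sum_kz_k^2$ falls by at least

$$\nu\sum_kz_k\frac{\partial s_Y}{\partial q_k}=\nu D(\boldsymbol q)\ge\nu c\hat\delta\,\mathbb E[\delta^\tau].$$

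Since $\sum_kz_k^2\le|K|$ initially, Theorem 2(b) follows. ∎

### 4.3 Secret tests under observation errors

Assume (M2) and $\underline v<\overline v$. Fix $(x^*,b^*)$ with $u^*=u_Y(x^*,b^*)\in(\underline v,\overline v)$. Choose $r>0$ with $\underline v+3r\le u^*\le\overline v-3r$.

By linear independence, there are functions $\psi_b$ such that $\sum_\omega\pi(\omega|b')\psi_b(\omega)=\mathbf 1[b=b']$. Hence

$$\tilde u(x,\omega)=\sum_bu_Y(x,b)\psi_b(\omega)$$

is an unbiased estimate of $Y$'s payoff. Put $\Psi=1+\max_\omega\sum_b|\psi_b(\omega)|$ and $c_0=r^2/(3\Psi^2)$. Given $\eta\in(0,1)$, fix an integer $L$ so large that

$$\frac{\log(3L^2)}L\log\frac1\eta\le\frac{c_0}4.\tag{5}$$

From now on, $\delta$ is close to 1 in terms of these constants. All estimates are uniform over the strategies of $Y$.

**The base strategy.** Under $\sigma_\circ$, player $X$ keeps an account $w_t$ of the payoff owed to $Y$, as in the method of continuation payoffs [18]:

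$$w_0=u^*,\qquad \delta w_{t+1}=w_t-\hat\delta\,\tilde u(x_t,\omega_t).\tag{6}$$

Its mixed action $x_t$ is $\underline x$ if $w_t<u^*-r$, is $\overline x$ if $w_t>u^*+r$, and is $x^*$ otherwise.

**The tests.** For $j\ge0$, block $j$ consists of rounds $jL,\dots,(j+1)L-1$. Let $\ell_j\in\{0,\dots,L\}$ be the number of consecutive plays of $b^*$ at the start of this block.

The strategy $\sigma_j$ follows the rules of $\sigma_\circ$ except in block $j$. There it chooses $x_t$ from a dummy account. The dummy account starts at $w_{jL}$ and is updated with signals that $X$ draws privately from $\pi(\cdot|b^*)$. The real account is still updated by (6), with the real signals and the mixed actions actually used. At the end of the block, $X$ adds a bonus $\hat\delta\tilde\ell_j$ to $w_{(j+1)L}$, where

$$\tilde\ell_j=\sum_{i=1}^L\ \prod_{t=jL}^{jL+i-1}\psi_{b^*}(\omega_t).$$

The use of independent signals to conceal a review is due to Matsushima [19].

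Write $\mathbb E_j$ and $\mathbb E_\circ$ for expectations under $\sigma_j$ and $\sigma_\circ$. We claim that

$$\mathbb E_j[\tilde\ell_j]=\mathbb E_j[\ell_j]=\mathbb E_\circ[\ell_j].\tag{7}$$

Under $\sigma_j$, the real signals of block $j$ influence no action in that block. Given those actions, they are independent with laws $\pi(\cdot|b_t)$, which gives the first equality. As long as $Y$ plays $b^*$, the dummy signals have the same law as real ones. The play up to and including the first departure in the block therefore has the same law under $\sigma_j$ and $\sigma_\circ$. This gives the second equality.

**The account rarely moves far.** Consider $\sigma_\circ$ or any $\sigma_j$, and let $\rho$ be the first time that $|w_t-u^*|>2r$. Before $\rho$, every step of the account is $O(\hat\delta)$.

Call the step of round $t$ an *upper step* if it lies outside the tested block and $u^*+r<w_t\le u^*+2r$. Such a step equals $(\hat\delta/\delta)\xi_t$, where $\xi_t=w_t-\tilde u(\overline x,\omega_t)$. We have $|\xi_t|\le\Psi$, and the conditional mean of $\xi_t$ is at most $u^*+2r-\overline v\le-r$.

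By Hoeffding's lemma, $\exp(2r\Psi^{-2}\sum\xi_t)$ is a supermartingale along a run of consecutive upper steps. By the maximal inequality, a run starting at a given time rises by $r/3$ with probability at most

$$\exp\Big(-\frac{2r}{\Psi^2}\cdot\frac{r\delta}{3\hat\delta}\Big)\le e^{-c_0/\hat\delta}.$$

Suppose that the account exits upward at time $\rho$. Since it was last at or below $u^*+r$, it has risen by more than $r$. The first of these steps and the tested block together contribute at most $r/3$. The other steps form at most two runs of upper steps, so one run rises by at least $r/3$. Downward exits are symmetric. Summing over the starting time of the run, which precedes $\rho$, gives

$$\mathbb E[\delta^\rho]\le2\hat\delta^{-1}e^{-c_0/\hat\delta}.\tag{8}$$

**The landscape.** Under $\sigma_j$, equation (6) telescopes to

$$\hat\delta\sum_{t<\rho}\delta^t\tilde u(x_t,\omega_t)=u^*-\delta^\rho w_\rho+\hat\delta\delta^{(j+1)L}\tilde\ell_j\,\mathbf 1[\rho\ge(j+1)L].$$

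Here $\delta^\rho w_\rho=0$ if $\rho=\infty$. Under $\sigma_\circ$, the last term is absent.

The expectation of the left side is $Y$'s payoff from the rounds before $\rho$. The payoff from later rounds and the term $\delta^\rho w_\rho$ both lie in $[0,\delta^\rho]$. Removing the indicator changes the right side by at most $\hat\delta L\Psi^L\delta^\rho\le\delta^\rho$. Thus $s_Y$ differs from $u^*+\hat\delta\delta^{(j+1)L}\mathbb E_j[\tilde\ell_j]$ by at most $2\mathbb E_j[\delta^\rho]$.

Let $\sigma$ secretly select $\sigma_j$ with probability $\hat\delta(3L^2)^{-j}$ for each $j\ge0$, and $\sigma_\circ$ otherwise. By (7) and (8), every strategy of $Y$ satisfies

$$\Big|s_Y-u^*-\mathbb E_\circ\sum_j\gamma_j\ell_j\Big|\le\zeta,\tag{9}$$

where $\gamma_j=\hat\delta^2\delta^{(j+1)L}(3L^2)^{-j}$ and $\zeta=4\hat\delta^{-1}e^{-c_0/\hat\delta}$.

**Rest points.** Fix a learner and a strategy $\boldsymbol q$. Let $p_j$ be the probability under $\sigma_\circ$ that $Y$ departs from $b^*$ in block $j$.

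Replace the action in a round $t$ of block $j$ by $b^*$, keeping the same randomness. Nothing changes unless $b_t\ne b^*$, which has probability at most $p_j$. In that case the earlier $\ell_i$ are unchanged and $\ell_j$ does not fall. If $t$ was the first departure in the block, $\ell_j$ rises by at least 1. The later terms of $\sum_i\gamma_i\ell_i$ fall by at most

$$L\sum_{i>j}\gamma_i\le\frac{L\gamma_j}{3L^2-1}\le\frac{\gamma_j}{2L}.$$

Summed over the $L$ rounds of the block, the expected changes are at least $\gamma_jp_j/2$.

Put $J'=\lceil\hat\delta^{-3}\rceil$. In (2), use (9) for the first $J'$ blocks and the bound $\delta^t$ afterwards. At a rest point this gives

$$\frac12\sum_{j<J'}\gamma_jp_j\le2J'L\zeta+\hat\delta^{-1}\delta^{J'L}\le e^{-c_0/(2\hat\delta)}.$$

Put $J=\lceil\log(1/\eta)/(L\hat\delta)\rceil$, so that $J\le J'$ and $\delta^{JL}\to\eta$. By (5), $\gamma_j\ge\hat\delta^2\delta^{JL}e^{-c_0/(4\hat\delta)}$ for $j<J$. Hence $\sum_{j<J}p_j\to0$, uniformly over learners and rest points.

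It remains to check that $X$ keeps playing $x^*$. Suppose that $Y$ always plays $b^*$ against $\sigma_\circ$. Then $\delta^t(w_t-u^*)$, stopped when $|w_t-u^*|>r$, is a martingale with increments bounded by $\Psi\hat\delta\delta^t$. Its variance is at most $\Psi^2\hat\delta$. By Kolmogorov's inequality, it is stopped before round $JL$ with probability at most $\Psi^2\hat\delta/(r\delta^{JL})^2$, which tends to 0.

The learner's play can be coupled with this play until its first departure. Moreover, $\sigma$ selects a test with probability at most $2\hat\delta$. So at any rest point, $(x_t,b_t)=(x^*,b^*)$ for all $t<JL$ with probability tending to 1. We have proved the following lemma.

**Lemma 2.** *Assume (M2), $\underline v<u_Y(x^*,b^*)<\overline v$ and $\eta\in(0,1)$. For every $\delta$ close enough to 1, some strategy of $X$ earns at least $u_X(x^*,b^*)-2\eta$ at every rest point of every learner.*

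### 4.4 Games without equalizers

We prove Theorem 3. Put $\alpha=\sqrt{\hat\delta/\Gamma}$. If $\alpha\ge1/4$, any global maximum satisfies the claim. Otherwise $\delta>15/16$. Choose $t_1$ with $\delta\alpha<\delta^{t_1}\le\alpha$, put $\theta=\delta^{t_1}\Gamma/2$, and take any $n$ with $2\delta^n<\theta$. In particular, $n>t_1$.

Consider the histories $h$ of $Y$'s actions and signals that can occur against $\sigma$. The conditional law $x(h)$ of $X$'s next action does not depend on $Y$'s strategy. Writing $h_t$ for the history before round $t$, we have

$$s_Y=\mathbb E[Z],\qquad Z=\hat\delta\sum_t\delta^tu_Y(x(h_t),b_t).$$

Let $m(h)$ and $M(h)$ be the smallest and largest values of $\mathbb E[Z|h]$ over all continuation strategies. Let $m(h,b)$ be the smallest value when the next action is $b$. For a history of length $t$,

$$m(h)=\min_bm(h,b),\qquad m(h,b)=\mathbb E[m(h_{t+1})|h,b],\qquad \delta^t\Gamma\le M(h)-m(h)\le\delta^t.$$

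The lower bound follows by comparing round-by-round maximization and minimization. The first two identities show that $m(h_t)$ is a submartingale with values in $[0,1]$.

Define a rule for the rounds before $t_1$. If $\max_bm(h,b)>m(h)+\theta$, play an action attaining this maximum, and call the round *exceptional*. Otherwise, play an action minimizing $u_X(x(h),b)$. In both cases the chosen action $b$ satisfies

$$m(h,b)\ge m(h,b')-\theta\quad\text{for all }b'.\tag{10}$$

Each exceptional round raises the conditional expectation of $m$ by more than $\theta$. The expected number of such rounds is therefore at most $1/\theta$.

Let $K_0$ consist of the histories shorter than $t_1$ that are reached under this rule. Let $\mathcal F$ be the set of memory-$n$ strategies that obey the rule on $K_0$, and let $\boldsymbol q^\circ$ maximize $s_Y$ on $\mathcal F$. At histories shorter than $n$ in which the rule has been broken, reset $\boldsymbol q^\circ$ to an action minimizing $m(h,\cdot)$. These histories are not reached, so $\boldsymbol q^\circ$ remains a maximizer.

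At each reached history $h$ of length $t_1$,

$$\mathbb E[Z|h]\ge M(h)-\delta^n\ge m(h)+2\theta-\delta^n.$$

Otherwise, playing optimally at the extensions of $h$ shorter than $n$ would raise $s_Y$ within $\mathcal F$.

By the submartingale property, the prescribed action $b$ at any $h\in K_0$ yields at least $m(h,b)+2\theta-\delta^n$. Any other action $b'$ yields at most $m(h,b')+\delta^n$. By (10), a deviation loses at least $\theta-2\delta^n>0$. Lemma 1 shows that $\boldsymbol q^\circ$ is a local maximum.

Before $t_1$, player $X$ earns at most $v_X$ in every round that is not exceptional. Hence

$$s_X\le v_X+\frac{\hat\delta}\theta+\delta^{t_1}\le v_X+\frac{2\alpha}\delta+\alpha\le v_X+4\alpha.\qquad∎$$

### 4.5 The general upper bound

Fix $\sigma$ and $\eta\in(0,1)$, and put

$$N=\lceil\hat\delta^{-4/5}\rceil,\qquad N_0=\lfloor N^{1/3}\rfloor,\qquad H=\lceil\hat\delta^{-1}\log\hat\delta^{-1}\rceil.$$

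As $\delta\to1$, we have $N\hat\delta\to0$, $\delta^H\to0$ and $N_0N/H\to\infty$. Below, $\delta$ is close to 1, and no estimate depends on $\sigma$.

We use learners that ignore their signals. A *word* is a finite sequence of actions of $Y$. In this subsection, $x(h)$ is the law of $X$'s next action when $Y$ has played the word $h$. An infinite sequence $\boldsymbol b$ gives $Y$ the payoff

$$U(\boldsymbol b)=\hat\delta\sum_t\delta^tu_Y(x(b_{<t}),b_t).$$

Let $U^*$ be the maximum of this continuous function. Let $f(h)$ be its minimum over the extensions of $h$, and put $f^*=\max_{|h|=N}f(h)$. Since $f$ cannot decrease when a word is extended, $f(h)\le f^*$ whenever $|h|\le N$.

Maximizing round by round shows that every word of length $N$ has an extension with

$$U\ge\underline v-N\hat\delta.\tag{11}$$

Minimizing round by round shows that

$$f^*\le\overline v+N\hat\delta.\tag{12}$$

The following lemma supplies the local maxima.

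**Lemma 3.** *Let $\beta$ be a map from words to actions. Suppose that a word $g$ of length $N$ contains every value of $\beta$ at least $N_0$ times. Suppose that $g$ has an extension with $U\ge f^*+d$, where*

$$\eta N_0d>H(U^*-f^*)/N.\tag{13}$$

*Then some learner that ignores its signals has a local maximum at which $s_Y\ge f^*$ and*

$$\mathbb E\Big[\hat\delta\sum_t\delta^t\,\mathbf 1[b_t\ne\beta(b_{<t})]\Big]\le2\eta.\tag{14}$$

*Proof.* Condition (13) implies $U^*-f^*\ge d>0$. Put $\theta=(U^*-f^*)/N$. For a word $h$ of length $H$, define

$$\mathcal J(h)=\{t:N\le t<H,\ h_t\ne\beta(h_{<t})\}.$$

Let $U(h,y)$ be the expected payoff from playing $h$ and then drawing actions independently from $y\in\Delta(B)$. Choose $(h^\circ,y^\circ)$ to maximize

$$U(h,y)-\theta|\mathcal J(h)|,\tag{15}$$

and write $\mathcal J^\circ=\mathcal J(h^\circ)$. One candidate begins with a word attaining $f^*$ and then follows $\beta$. Hence the maximum is at least $f^*$. It follows that $U(h^\circ,y^\circ)\ge f^*$ and $|\mathcal J^\circ|\le N$.

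Choose $H'>N$ so large that $\eta N_0(d-2\delta^{H'})>H\theta$. A *clock* is a group of situations, with one for each round before $H'$ and one for all later rounds. When started after a given word, a clock can reproduce any continuation up to round $H'$. Its best and worst payoffs are therefore within $\delta^{H'}$ of the best and worst over all extensions.

The learner has one *shared* situation $[b]$ for each action $b$ that occurs in $g$. Its initial state selects one of two modes.

- **Mode 1, with probability $\eta$.** In round $t<N$, it uses $[g_t]$ as long as its actions have agreed with $g$. After completing $g$, it uses a clock. After a first departure from $g$, it uses a separate clock for each possible departure.
- **Mode 2, with probability $1-\eta$.** Each round $t<N$ and each round in $\mathcal J^\circ$ has its own situation. One further situation serves all rounds from $H$ on. Every other round $t$ uses $[\beta(b_{<t})]$.

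This requires only finite memory. Define $\boldsymbol q^\circ$ as follows. Situation $[b]$ plays $b$. The clock after $g$ is set to maximize the payoff, and the other clocks are set to minimize it. The remaining situations of Mode 2 play as in $(h^\circ,y^\circ)$.

We apply Lemma 1, with $K_0$ the set of shared situations. On $\mathcal F$, Mode 1 completes $g$, and $\boldsymbol q^\circ$ sets the ensuing clock optimally. Mode 2 produces only words with $\mathcal J(h)\subseteq\mathcal J^\circ$. By the maximality of (15), these satisfy $U(h,y)\le U(h^\circ,y^\circ)$ for all $y$. Thus $\boldsymbol q^\circ$ maximizes $s_Y$ on $\mathcal F$.

Now shift probability from $b$ to $b'$ in situation $[b]$, and use (2).

In Mode 1, a deviation at any occurrence of $b$ in $g$ lowers the payoff from at least $f^*+d-\delta^{H'}$ to at most $f^*+\delta^{H'}$.

In Mode 2, a deviation in round $t$ produces a word with $\mathcal J(h)\subseteq\mathcal J^\circ\cup\{t\}$. By the maximality of (15), it gains at most $\theta$.

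If $b$ is a value of $\beta$, the derivative is therefore at most

$$-\eta N_0(d-2\delta^{H'})+H\theta<0.$$

If $b$ is not a value of $\beta$, only Mode 1 contributes, and the derivative is again negative. Hence $\boldsymbol q^\circ$ is a local maximum.

Both modes earn at least $f^*$. The left side of (14) is at most $\eta+2N\hat\delta+\delta^H\le2\eta$. ∎

We now distinguish two cases.

**Case 1.** Some word of length $N$ contains every action at least $N_0$ times and has an extension with $U\ge f^*+\eta/2$.

Take $d=\eta/2$, and let $\beta(h)$ minimize $u_X(x(h),\cdot)$. Condition (13) holds because $N_0N/H\to\infty$. By (14), the resulting local maximum has $s_X\le v_X+2\eta$.

**Case 2.** There is no such word.

Then (11) gives $f^*\ge\underline v-\eta$. Under (M2), we claim in addition that

$$U^*\le f^*+\eta\le\overline v+2\eta.\tag{16}$$

The second inequality follows from (12). For the first, take a sequence attaining $U^*$. In each of its first $N$ rounds, independently with probability $p=N^{-3/5}$, replace the action by a uniformly random one. Each action is inserted a binomial number of times with mean $N^{2/5}/|B|$. Thus every action occurs at least $N_0$ times with probability tending to 1.

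The signals of $X$ remain independent across rounds. Let $\pi_{\min}>0$ be the least signal probability. In each of the first $N$ rounds, the relative entropy of the new signal law with respect to the old one is at most their $\chi^2$ divergence, which is at most $2p^2/\pi_{\min}$. The total is $O(N^{-1/5})$. By Pinsker's inequality, the law of $X$'s entire action sequence changes by $o(1)$ in total variation.

The first $N$ rounds have weight at most $N\hat\delta$, and $Y$'s later actions are unchanged. So the perturbed sequence has $\mathbb E[U]\ge U^*-o(1)$. Since $U\le U^*$, Markov's inequality gives $U\ge U^*-\eta/2$ with probability tending to 1. If $U^*>f^*+\eta$, some outcome of the perturbation would put us in Case 1. This proves (16).

We next find a local maximum at which $Y$ almost always uses a single action.

If $U^*>f^*$, let $g$ consist of the first $N$ actions of an optimal sequence, and let $b^*$ be its most frequent action. Apply Lemma 3 with $\beta\equiv b^*$ and $d=U^*-f^*$. Condition (13) reduces to $\eta N_0>H/N$, so it holds however small $d$ is.

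If $U^*=f^*$, play a word attaining $f^*$ and then any constant action $b^*$. This is a global maximum for a learner consisting of one clock, and it also satisfies (14) with $\beta\equiv b^*$.

In both cases $f^*\le s_Y\le U^*$. Put $x=\mathbb E[\hat\delta\sum_t\delta^tx(b_{<t})]$. By (14), $|s_i-u_i(x,b^*)|\le2\eta$ for both players. Hence $u_Y(x,b^*)\ge\underline v-3\eta$. Under (M2), equation (16) also gives $u_Y(x,b^*)\le\overline v+4\eta$.

Let $I=[\underline v,1]$ under (M1), and $I=[\underline v,\overline v]$ under (M2). For $\underline v\le\overline v$, the two cases give a local maximum with $s_X\le V(I_\eta)+2\eta$, where $I_\eta$ is the closed $4\eta$-neighborhood of $I$. By compactness, $V(I_\eta)\to V(I)$ as $\eta\to0$. This proves the following lemma.

**Lemma 4.** *Suppose that $\underline v\le\overline v$. Against every $\sigma$, some learner has a local maximum with $s_X\le V(I)+o(1)$ as $\delta\to1$, uniformly in $\sigma$.*

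### 4.6 Proofs of Theorem 1 and Corollary 1

Theorem 3 and Lemma 4 give the upper bounds in (1), using local maxima. Player $X$ always secures $v_X$ by repeating a maximin action.

Suppose that $\underline v<\overline v$, and take $(x,b)$ with $u_Y(x,b)\in I$. Under (M1), mixing $x$ with a little of $\overline x$ makes $u_Y(x,b)>\underline v$. Theorem 2 then applies for $\delta$ close to 1. Under (M2), mixing with a little of $\overline x$ or $\underline x$ puts $u_Y(x,b)$ in $(\underline v,\overline v)$, and Lemma 2 applies. Letting the perturbation and $\eta$ tend to zero gives the lower bounds, for all rest points. The remaining $2\times2$ case is treated in Appendix A. This proves Theorem 1. ∎

In the PD, $\underline x=\mathrm D$, $\overline x=\mathrm C$, $\underline v=v_X=0$ and $\overline v=1$.

For Corollary 1(a), take $x^*=b^*=\mathrm C$. The condition $\phi\le1$ in Section 4.2 served only to keep the transition probabilities in $[0,1]$. The nonzero probabilities displayed there are now $-S\hat\delta/\delta$ and $(T-1)\hat\delta/\delta$. Both are below 1 when $\delta>\delta_c$, and then $c=1-\hat\delta T>0$. So (4) applies.

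For (b), the maximum in $V$ is attained when $Y$ cooperates and $X$ cooperates with probability $-S/(1-S)$. There $u_Y=0$ and $u_X=(T-S)/(1-S)$.

For (c), the functions $s_X$ and $s_Y$ have the same local maxima. We may therefore replace $u_Y$ by $u_X$. The new game has $\underline v=1$ and $\overline v=0$. After rescaling to $[0,1]$, it has $\Gamma=1/(T-S)$, and Theorem 3 gives the bound. ∎

## 5 Numerical examples

The values in this section come from the formulas above and involve no simulation.

First take $(T,S)=(1.5,-0.5)$, $\delta=0.99$ and the pcZD strategy $\boldsymbol p=(0;0.75,0.25,0.5,0)$ used in [9]. Let $c_X$ and $c_Y$ be the discounted cooperation rates. Then $c_X=\delta(0.25c_X+0.5c_Y)$, which gives $s_Y\approx0.487c_Y$ and $s_X\approx1.171c_Y$. A memory-1 learner ends at $c_Y=1$.

A memory-3 learner can play C, D, C, D, … and defect forever once it breaks this pattern. Deviating in a C round lowers its continuation cooperation rate from $1/(1+\delta)$ to 0. Deviating in a D round lowers it from $\delta/(1+\delta)$ to $\hat\delta$. By Lemma 1 this is a local maximum, and $s_X\approx0.588$.

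In the same game, let $X$ cooperate with probability $0.4$ until $Y$ first defects. It then switches to defection. From then on, whenever the two actions differ, it adopts $Y$'s action with probability $1/198$. This is the strategy of Section 4.2, with $c=0.094$. Every adapting path of every learner ends at $(s_X,s_Y)=(1.3,0.1)$.

The limit of $G$ in this game is $4/3$ for every $\varepsilon<1/2$. This includes error rates above $1/3$, at which no exact equalizer exists (Appendix B).

Table 1 evaluates (1) for five symmetric games, in their original units.

**Table 1.** The limiting guarantee.

| Game | $(R,S,T,P)$ | $\underline v$ | $\overline v$ | $v_X$ | No errors | $0<\varepsilon<1/2$ |
|---|---|---|---|---|---|---|
| Prisoner's dilemma | $(3,0,5,1)$ | 1 | 3 | 1 | 13/3 | 13/3 |
| Snowdrift | $(3,1,4,0)$ | 1 | 3 | 1 | 4 | 4 |
| Stag hunt | $(4,0,3,2)$ | 2 | 3 | 2 | 4 | 15/4 |
| Coordination | $(4,1,0,2)$ | 8/5 | 8/5 | 8/5 | 4 | 9/5 |
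| Harmony | $(3,2,1,0)$ | 2 | 1 | 2 | 2 | 2 |

In the stag hunt and the coordination game, arbitrarily rare errors lower the limit by a fixed amount. In the harmony game, cooperation is dominant and mutual cooperation pays 3. Even so, a patient $X$ cannot guarantee more than 2 in the limit, because it cannot offset the harm that $Y$ can do to itself.

## 6 Discussion

The results of [8, 9] suggest that a committed player leads an adaptive opponent by aligning their payoffs. Against opponents of unknown memory, the deciding property is instead the ability to flatten the opponent's landscape. When $\underline v<\overline v$, a patient player can flatten it, exactly or approximately, and add a slope toward a chosen action. When $\underline v>\overline v$, no strategy does better than the maximin payoff in the limit.

This also addresses the two directions proposed in [9], once the committed player may use any strategy. Neither general PD payoffs nor independent observation errors at a rate below $1/2$ prevent it from securing $(T-S)/(1-S)$ in the limit. When $T+S<2$, even a perfectly rational opponent would concede no more. Such an opponent secures $s_Y\ge0$, and all feasible payoffs satisfy $(1-S)s_X+(T-1)s_Y\le T-S$.

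Several questions remain open.

1. When $\underline v=\overline v$, Lemma 4 gives an upper bound, but we have proved a matching lower bound only for generic $2\times2$ games. Larger games of this kind include rock–paper–scissors.
2. Lemma 4 uses shared situations and a random initial state. Against a smaller class of learners, the guarantee may be higher.
3. The rewards in Section 4.3 are extremely small. We locate the end points under errors, but give no bound on the time needed to reach them.
4. Equation (7) needs independent signals. Correlated observation errors and implementation errors are not covered.

## Appendix A The $2\times2$ games with $\underline v=\overline v$

Suppose that the four payoffs of $Y$ are distinct and that $\underline v=\overline v=v$. Each function $u_Y(\cdot,b)$ is a line on $[0,1]$ with nonzero slope.

If the two slopes had the same sign, or if the lines did not cross, $\underline v$ and $\overline v$ would be two different entries of the payoff matrix. Hence the slopes have opposite signs, and the lines cross at an interior point $x^0$ at height $v$.

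Repeating $x^0$ is thus an equalizer, and $u_Y(x,b)=v$ only for $x=x^0$. Fix either action $b^*$, and call the other $b'$. There is a mixed action $x^+$ with $u_Y(x^+,b^*)>v>u_Y(x^+,b')$.

Under (M1), take any $x^*$ with $u^*=u_Y(x^*,b^*)>v$. Let $X$ play $x^*$ through round $\tau$, and $x^0$ afterwards. Then (3) and (4) hold with $c=u^*-\hat\delta u_Y(x^*,b')-\delta v$, which is positive for $\delta$ close to 1. Mixtures with $x^+$ approximate the remaining case $u^*=v$. This gives the lower bound $V([v,1])$.

Under (M2), let $X$ ignore its signals and play $(1-\eta2^{-t})x^0+\eta2^{-t}x^+$ in round $t$. Then $s_Y$ is a constant plus a positive multiple of

$$\sum_t(\delta/2)^t\Pr(b_t=b^*).$$

Each weight exceeds the sum of all later weights. By (2), $D(\boldsymbol q)>0$ unless $Y$ plays $b^*$ in every round almost surely. Every rest point therefore has $s_X\ge u_X(x^0,b^*)-\eta$. Together with the maximin action, this gives the lower bound $V([v,v])$. ∎

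## Appendix B No exact equalizer at high error rates

Let $(T,S)=(1.5,-0.5)$ and $0<\varepsilon<1/2$, so that $s_Y=1.5c_X-0.5c_Y$. Let $F\in[0,1]$ be the expected discounted cooperation rate of $X$ as a function of its signal sequence. If $X$ uses an equalizer, the continuous function

$$3F-\frac{\hat\delta}{1-2\varepsilon}\sum_t\delta^t\,\mathbf 1[\omega_t=\mathrm C]$$

has the same expectation under every action sequence of $Y$.

Averaging over independent errors multiplies each Walsh coefficient of order $k$ by $(1-2\varepsilon)^k\ne0$. All nonconstant coefficients of this function must therefore vanish, so the function is constant. Comparing the all-C and all-D signal sequences gives $1/(1-2\varepsilon)\le3$, that is, $\varepsilon\le1/3$. ∎
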